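# On the choice of metric for k-centres: a topological obstruction to existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether k-centres and Fréchet means can always be made to exist by a better choice of distance. If only the topology is to be kept, they can: every Polish space has a compatible metric in which k-centres exist and are strongly consistent, for all strictly increasing discrepancy functions and under the usual assumptions on the distribution. If the uniform structure is to be kept, homotopy intervenes. Let M be a compact connected smooth manifold, possibly with boundary, and let c₀(M) be the space of sequences converging to an interior point, with the supremum metric. Then c₀(M) has a uniformly equivalent metric of this kind if and only if M is contractible. Otherwise, for every k and every symmetric loss compatible with the uniform structure, some discrete distribution has no k-centre. The same failure occurs for closed curves on spheres of dimension at least two, and for the group of unitary operators that are compact perturbations of the identity.

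## 1. PRELIMINARIES

### 1.1. Introduction

The best approximation of a distribution $P$ on a metric space $(E,d)$ by at most $k$ points is called a k-centre. It minimizes

$$A\mapsto\int\min_{a\in A}\phi(d(a,y))\,P(dy),\qquad |A|\le k, \tag{1}$$

where $\phi$ is a discrepancy function. For $k=1$ and $\phi(t)=t^2$ this is the Fréchet mean.

Lember [11] reduced the consistency of empirical k-centres to the convergence of minimizing sequences for (1). He obtained this convergence from an additional condition on $P$ or $E$ together with the hypothesis

**B**: there is a Hausdorff topology on $E$ in which closed balls are sequentially compact.

He remarked that securing the required weak convergence is a general problem which may have no solution.

In applications the distance is largely a matter of choice, and known failures can often be repaired by changing it. On the sphere of an infinite-dimensional Hilbert space, centres of mass for the geodesic distance need not exist [19]. For the squared chordal distance they always do, since (1) is then an affine function of $a$. So we ask: *does every complete separable space carry an equivalent metric for which k-centres exist and minimizing sequences converge?*

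The answer depends on what "equivalent" means.

- For topological equivalence it is yes (Theorem 2.1).
- For uniform equivalence it is no, even if only existence is required and the triangle inequality is given up. Existence of centres forces certain maps into $E$ to be null-homotopic (Theorem 3.1). This is our main result.
- For the sequence spaces $c_0(M)$ over compact connected smooth manifolds, this obstruction is the only one (Theorem 3.2).

Uniform equivalence is what is needed to convert an error bound in one metric into an error bound in the other, independently of location.

In particular, $c_0$, which supplies two of the counterexamples in [11], can be repaired by a bi-Lipschitz change of metric. The torus $c_0(\mathbb R/\mathbb Z)$ is locally isometric to $c_0$, but no uniformly equivalent metric repairs it. Nevertheless, the distributions on it that have no mean can be taken with arbitrarily small support.

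Section 1 fixes the notation and gives a convergence criterion. Section 2 constructs metrics that meet the criterion. Section 3 contains the obstruction and the classification. In Section 4 we discuss earlier work and draw the consequences for empirical k-centres.

### 1.2. The Loss Function

All metric spaces are separable. A distribution is *discrete* if it is concentrated on a countable set.

**DEFINITION 1.1.** A *loss* on $(E,d)$ is a continuous symmetric function $c:E\times E\to[0,\infty)$ such that

1. for any two sequences, $c(x_n,y_n)\to0$ if and only if $d(x_n,y_n)\to0$;
2. $c$ is uniformly continuous on $\{(x,y):d(x,y)\le\theta\}$ for some $\theta>0$.

The main example is $c=\phi\circ\rho$. Here $\rho$ is any metric uniformly equivalent to $d$, and $\phi$ is continuous, nondecreasing and zero only at $0$. Put

$$W(A,P)=\int\min_{a\in A}c(a,y)\,P(dy),\qquad W_k(P)=\inf_{1\le|A|\le k}W(A,P).$$

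A *k-centre* is a set attaining $W_k(P)$. A sequence with $|A_n|\le k$ is *minimizing* if $W(A_n,P)\to W_k(P)$.

We shall use two elementary facts.

**P1.** For every loss, $\sup\{c(x,y):d(x,y)\le t\}\to0$ as $t\to0$. The function $\kappa(t)=\min(1,\inf\{c(x,y):d(x,y)\ge t\})$ is positive and nondecreasing for $t>0$, and

$$c(x,y)<\kappa(t)\quad\text{implies}\quad d(x,y)<t. \tag{2}$$

**P2.** If $\sigma$ is a pseudometric and $h\ge0$ is 1-Lipschitz for $\sigma$, then $\min(\sigma(x,y),h(x)+h(y))$ is a pseudometric.

### 1.3. Well-posed Metrics

Let $\rho$ be a metric on $E$ and let $c=\phi\circ\rho$. The *standard assumptions* on $(k,\phi,P)$ are:

- $\phi$ is continuous and strictly increasing, with $\phi(0)=0$;
- the support of $P$ has at least $k$ points;
- $\int\phi(\rho(y,y_0)+t)P(dy)<\infty$ for some $y_0$ and all $t\ge0$.

Under these assumptions $W_k(P)<W_{k-1}(P)$ for $k\ge2$, and every minimizing sequence is bounded [11, Subsection 1.3 and Lemma 2.1].

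**DEFINITION 1.2.** The metric $\rho$ is *well-posed* if, whenever the standard assumptions hold, every minimizing sequence has a subsequence converging in the Hausdorff metric to a k-centre.

**LEMMA 1.1.** *Suppose that every bounded sequence in $(E,\rho)$ has a subsequence $(a_n)$ which either converges or admits a point $z\in E$ with*

$$\rho(z,y)<\liminf_n\rho(a_n,y)\quad\text{for all }y\in E. \tag{3}$$

*Then $\rho$ is well-posed.*

*Proof.* Let $A_n=\{a_1^n,\dots,a_k^n\}$ be minimizing. Pass to a subsequence such that $a_i^n\to z_i$ for $i$ in a set $I$, while $(a_i^n)$ and some $z_i$ satisfy (3) for $i\notin I$. Put $\ell_i(y)=\liminf_n\rho(a_i^n,y)$. By Fatou's lemma,

$$W_k(P)\le\int\phi\big(\min_i\rho(z_i,y)\big)P(dy)\le\int\phi\big(\min_i\ell_i(y)\big)P(dy)\le W_k(P).$$

Hence $\min_i\ell_i(y)=\min_i\rho(z_i,y)$ for almost every $y$. At such $y$, an index attaining the left minimum belongs to $I$, by (3). Therefore $I\ne\emptyset$ and $W(\{z_i:i\in I\},P)=W_k(P)$. The strict decrease of $W_k$ gives $|I|=k$. ∎

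## 2. CONVERGENT MINIMIZING SEQUENCES

### 2.1. Polish Spaces

**THEOREM 2.1.** *Every Polish space has a compatible, complete, bounded and well-posed metric.*

*Proof.* Embed $E$ as a closed subset of $\mathbb R^{\mathbb N}$ [10, Theorem 4.17], with coordinates $f_1,f_2,\dots$. Put $w_j=10^{-j}$. We define continuous maps $G_j$ from $E$ into finite-dimensional spaces with the maximum norm, starting from $G_0=0$.

Given $G_{j-1}$, let $H_j\subset E$ be a maximal set whose points have $G_{j-1}$-images at mutual distances at least $w_j$. These images form a closed discrete set. So there is a continuous function $R_j$ on the target space with $R_j(G_{j-1}(z))=|f_j(z)|$ for $z\in H_j$. Put

$$h_j=1+\min\big(1,(|f_j|-R_j\circ G_{j-1})_+\big),\qquad G_j=(G_{j-1},f_j,h_j).$$

Then $1\le h_j\le2$, and $h_j=1$ on $H_j$. By induction, $G_j$ is the composition of $(f_1,\dots,f_j)$ with a continuous map defined on all of $\mathbb R^j$. Define

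$$p_j(x,y)=\min\big(\|G_j(x)-G_j(y)\|,\,h_j(x)+h_j(y)\big),\qquad\rho=\sum_{j\ge1}w_jp_j.$$

By **P2**, each $p_j$ is a continuous pseudometric, bounded by 4. Since $p_j(x,y)\ge\min(|f_j(x)-f_j(y)|,2)$, the metric $\rho$ is compatible and complete.

Every sequence has a subsequence $(a_n)$ along which all $f_j$ converge in $[-\infty,\infty]$. If all limits are finite, $(a_n)$ converges in $E$. Otherwise let $j$ be the first index with $|f_j(a_n)|\to\infty$. Then $G_{j-1}(a_n)$ converges, and $h_j(a_n)=2$ eventually. By maximality there is $z\in H_j$ with $\|G_{j-1}(a_n)-G_{j-1}(z)\|\le2w_j$ for all large $n$.

Fix $y$. For large $n$ we have

- $p_l(z,y)\le p_l(a_n,y)+2w_j$ for $l<j$;
- $p_j(z,y)\le1+h_j(y)=p_j(a_n,y)-1$;
- $p_l(z,y)\le4$ for $l>j$.

Summing, $\rho(z,y)\le\rho(a_n,y)+(\tfrac29-1+\tfrac49)w_j$. Thus (3) holds, and Lemma 1.1 applies. ∎

### 2.2. The Space $c_0$

The metric just constructed may be far from uniformly equivalent to a given one. For $c_0$ we can do much better. The truncation used below comes from Lindenstrauss's retraction of $\ell_\infty$ onto $c_0$ [12]. We record the amount of truncation in an extra coordinate.

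**PROPOSITION 2.1.** *The space $c_0$ and its closed unit ball have well-posed metrics that are bi-Lipschitz equivalent to the supremum metric.*

*Proof.* Identify $c_0$ with $V=c_0\times\mathbb R$. For $a=(x,t)$ put $u_i^\pm(a)=t+x_i^\pm$, where $x_i^\pm=\max(\pm x_i,0)$. Let

$$\sigma(a,b)=\sup_{i,\pm}|u_i^\pm(a)-u_i^\pm(b)|.$$

For $a=(x,t)$ and $b=(y,s)$,

$$\max\big(|t-s|,\tfrac12\|x-y\|\big)\le\sigma(a,b)\le|t-s|+\|x-y\|.$$

With $g(t)=1/(1+e^t)$, put

$$p_j(a,b)=\min\big(\sigma(a,b),2^{-j}(g(t)+g(s))\big),\qquad\rho=\sigma+\sum_{j\ge1}2^{-j}p_j.$$

By **P2**, $\rho$ is a metric, and $\sigma\le\rho\le2\sigma$.

Every bounded sequence has a subsequence $a_n=(x^n,t_n)$ such that $t_n\to t$, $x_i^n\to\xi_i$ for each $i$, and $\sup_{i>N}|x_i^n|\to\beta_N$ for each $N$. The numbers $\beta_N$ decrease to some $\beta\ge0$. If $\beta=0$, then $(a_n)$ converges. If $\beta>0$, put

$$z=(\xi',t+\beta),\qquad\xi_i'=\operatorname{sign}(\xi_i)(|\xi_i|-\beta)_+.$$

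Then $\xi'\in c_0$ and $u_i^\pm(z)=t+\max(\xi_i^\pm,\beta)$.

Fix $b=(y,s)$ and let $\ell=\liminf_n\sigma(a_n,b)$. Since $\beta>0$, no subsequence of $(a_n)$ converges, so $\ell>0$. Fixed coordinates give $|t+\xi_i^\pm-u_i^\pm(b)|\le\ell$. Late coordinates give $t+\beta-s\le\ell$, because $y_i\to0$. As $u_i^\pm(b)\ge s$, these inequalities imply $\sigma(z,b)\le\ell$.

Now $g(t+\beta)<g(t)$. Hence $p_j(z,b)\le\liminf_np_j(a_n,b)$ for all $j$, with strict inequality when $2^{1-j}<\ell$. This proves (3).

Finally, let $K=\{(x,t):t\ge0,\ \|x\|+t\le1\}$. If all $a_n$ lie in $K$, then so does $z$, since $\|\xi'\|+t+\beta=t+\max(\|\xi\|,\beta)\le1$. So $\rho$ is well-posed on $K$ too. The set $K$ is closed, bounded and convex with nonempty interior. A radial map from an interior point therefore identifies it with the unit ball in a bi-Lipschitz way. ∎

## 3. THE OBSTRUCTION

Throughout this section $E$ is infinite and $c$ is a loss on $E$. We study the consequences of the local existence property

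**L**: for some $\theta>0$, every distribution concentrated on a countable set of diameter at most $\theta$ has a 1-centre.

### 3.1. General Properties

We first show that existence for any one value of $k$ implies **L**.

**LEMMA 3.1.** *For each $k\ge2$ there is $\theta>0$ with the following property. If $P$ is concentrated on a countable set $S$ of diameter at most $\theta$ and has no 1-centre, then*

$$P'=\tfrac1k(P+\delta_{v_1}+\dots+\delta_{v_{k-1}})$$

*has no k-centre, for suitable $v_1,\dots,v_{k-1}\in E$.*

*Proof.* Fix $k$ points at mutual distances at least $4\Delta>0$. Choose $\theta_1\le\Delta/2$ so that $d\le2\theta_1$ implies $c<\kappa(\Delta/2)$. Choose $\theta\le\theta_1$ so that $d\le\theta$ implies $c\le\kappa(\theta_1)/2$. At most one of the fixed points is at distance less than $\Delta$ from $S$. Let $v_1,\dots,v_{k-1}$ be fixed points at distance at least $\Delta$ from $S$.

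Suppose that $A$ is a k-centre of $P'$. Comparison with $\{z,v_1,\dots,v_{k-1}\}$ gives

$$kW(A,P')\le W(\{z\},P)\quad\text{for all }z\in E. \tag{4}$$

Taking $z\in S$, we get $kW(A,P')<\kappa(\theta_1)\le\kappa(\Delta/2)$. By (2), $A$ contains points $a_i$ with $d(a_i,v_i)<\Delta/2$, and a point $a_0$ with $d(a_0,S)<\theta_1$. These $k$ points are distinct, so they exhaust $A$.

For $y\in S$ and $i\ge1$ we have $c(a_0,y)<\kappa(\Delta/2)\le c(a_i,y)$. Hence $W(\{a_0\},P)\le kW(A,P')$. By (4), $a_0$ is a 1-centre of $P$, a contradiction. ∎

Next we show that **L** yields a substitute for weak compactness. We need *Simons' inequality* [18]. Let $(f_n)$ be a uniformly bounded sequence of real functions on a set $Z$. Suppose that $\sum t_nf_n$ attains its supremum on $Z$ whenever $t_n\ge0$ and $\sum t_n=1$. Then

$$\sup_{z\in Z}\limsup_nf_n(z)\ge\inf\Big\{\sup_Zf:f\in\operatorname{conv}\{f_n\}\Big\}. \tag{5}$$

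Our use of it follows the theory of separable boundaries of convex sets [6].

Assume **L**. Decrease $\theta$ so that $c$ is bounded and uniformly continuous on $\{d\le\theta\}$. Fix $0<\varepsilon\le\theta/14$ and a countable dense set $D\subset E$, and write $\kappa=\kappa(\varepsilon)$.

Let $\mathcal M$ be the set of distributions with rational weights whose support is a finite subset of $D$ of diameter at most $4\varepsilon$. This set is countable. Put

$$C(\nu,\mu)=\iint c(z,y)\,\nu(dz)\,\mu(dy),\qquad C(z,\mu)=C(\delta_z,\mu).$$

**LEMMA 3.2.** *Let $r,\eta>0$ satisfy $3(r+\eta)\le\kappa$, and let $\mathcal T\subset\mathcal M$. Suppose that for every finite $\mathcal T'\subset\mathcal T$ there is $\mu'\in\mathcal M$ with $C(\mu',\mu)\le r$ for all $\mu\in\mathcal T'$. Then there is $\nu\in\mathcal M$ with $C(\nu,\mu)\le r+\eta$ for all $\mu\in\mathcal T$.*

*Proof.* We may assume $\mathcal T\ne\emptyset$. Let $\Pi$ be the set of finite convex combinations of members of $\mathcal T$. By hypothesis,

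$$\text{every }\pi\in\Pi\text{ admits }z\in E\text{ with }C(z,\pi)\le r. \tag{6}$$

Consider the nonempty open set

$$Z=\{z\in E:C(z,\pi)<r+\eta\text{ for some }\pi\in\Pi\}.$$

Let $z,z'\in Z$, with corresponding $\pi,\pi'$. Apply (6) to $(\pi+\pi')/2$, obtaining $z''$. Then $C(z,\pi)+C(z'',\pi)<3r+\eta<\kappa$. By (2), some atom of $\pi$ is within $\varepsilon$ of both $z$ and $z''$. The same argument applies to $z'$ and $z''$. Thus $\operatorname{diam}Z\le4\varepsilon$.

By (6) and (2), each $\mu\in\mathcal T$ has an atom within $\varepsilon$ of $Z$. Let $S$ be the union of the supports of the members of $\mathcal T$. Then $\operatorname{diam}(S\cup Z)\le14\varepsilon\le\theta$. In particular, $c$ is bounded and uniformly continuous on $Z\times S$.

Let $\pi=\sum t_n\pi_n$ be a countable convex combination of members of $\Pi$. By **L** it has a 1-centre $z^*$. Apply (6) to the normalized partial sums and use the boundedness of $c$ on $Z\times S$. This gives $C(z^*,\pi)\le r$. Since $c\ge0$, the normalized partial sums eventually have loss less than $r+\eta$ at $z^*$. Hence $z^*\in Z$.

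Suppose that the required $\nu$ does not exist. List $Z\cap D$ as $z_1,z_2,\dots$, with repetitions if necessary. Every distribution $\nu$ on $\{z_1,\dots,z_n\}$ satisfies $\sup_{\pi\in\Pi}C(\nu,\pi)\ge r+\eta$. For rational weights this holds because $\nu\in\mathcal M$, and in general by continuity. The minimax theorem [5] provides $\pi_n\in\Pi$ with

$$C(z_i,\pi_n)\ge r+\eta/2,\qquad i=1,\dots,n.$$

The functions $f_n=-C(\cdot,\pi_n)$ are uniformly bounded and equicontinuous on $Z$. So $\limsup_nf_n\le-r-\eta/2$ throughout $Z$. We have shown that their countable convex combinations attain their suprema on $Z$. By (6), the right side of (5) is at least $-r$. This contradicts (5). ∎

### 3.2. The Main Theorem

Let $M$ be a compact metric space with a base point $o$. Denote by $c_0(M)$ the space of sequences in $M$ converging to $o$, with the supremum metric. It is complete and separable, and its uniform structure depends only on the topology of $M$. Let $j_n(m)$ be the sequence with $m$ in the $n$th place and $o$ elsewhere.

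Call a subset $N$ of a normed space *tubular* if, for some $\varepsilon_0>0$, there is a continuous retraction of $U=\{v:\operatorname{dist}(v,N)<\varepsilon_0\}$ onto $N$.

**THEOREM 3.1.** *Let $E$ be an infinite separable metric space with a loss $c$. Assume that, for some $k$, every discrete distribution has a k-centre, or merely that **L** holds. Let $M$ be compact and connected, let $N$ be tubular, and let*

$$F:c_0(M)\to E,\qquad R:E\to N$$

*be uniformly continuous. Then $R\circ F\circ j_n:M\to N$ is null-homotopic for all sufficiently large $n$.*

The idea is to apply Lemma 3.2 repeatedly. After $q$ applications we have objects that ignore changes in late coordinates, as long as these stay within $q$ small steps of $o$. After finitely many applications they ignore such changes altogether. Consecutive generations are close to each other, and together they form the homotopy.

*Proof.* By Lemma 3.1, **L** holds. Take $\theta$ as in Subsection 3.1. Choose $\varepsilon\le\theta/14$ so that

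$$d(x,y)\le9\varepsilon\quad\text{implies}\quad\|Rx-Ry\|<\varepsilon_0/2. \tag{7}$$

Put $\kappa=\kappa(\varepsilon)$. Choose $\delta>0$ so that $c(Fx,Fx')\le\kappa/6$ whenever $x,x'\in c_0(M)$ are at distance at most $\delta$. By (2), such points also satisfy $d(Fx,Fx')<\varepsilon$.

*Step 1: discretization.* Take a finite set $G\subset M$ containing $o$ such that every point of $M$ is at distance less than $\delta/3$ from $G$. Write $a\sim b$ if $a,b\in G$ are at distance at most $\delta$. This graph is connected because $M$ is.

Let $B_q$ be the ball of radius $q$ about $o$ in the graph, and put $B_{-1}=B_0=\{o\}$. Fix $Q\ge1$ with $B_Q=G$. For each $a\ne o$ choose a neighbour one step closer to $o$. Let $\gamma_q(a)$ be the first point of $B_q$ reached from $a$ by following these choices. Then $\gamma_q$ is the identity on $B_q$, and $\gamma_{q-1}(a)\sim\gamma_q(a)$ for $1\le q\le Q$.

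A *word* is a finite, possibly empty, sequence in $G$. Write $s\sim s'$ if the words have equal length and are adjacent letter by letter. Apply $\gamma_q$ to words letter by letter. By $F(s)$ we mean $F(s,o,o,\dots)$.

Choose $D$ to contain all the points $F(s)$, and form $\mathcal M$ as before. Put

$$\eta=\frac{\kappa}{6Q},\qquad r_q=\frac\kappa6+q\eta,$$

so that $r_q\le\kappa/3$ for $q\le Q$.

*Step 2: the induction.* For $-1\le q\le Q$ and every word $s$ we construct a set $H_q(s)\subset\mathcal M$ such that

- **(a)** $H_q(s)\subset H_q(sb)$ for $b\in B_q$;
- **(b)** for every $s$ there is a word $w$ over $B_q$ with $H_q(sw)\ne\emptyset$;
- **(c)** if $q\ge0$, $s\sim s'$, $\mu\in H_{q-1}(s)$ and $\nu\in H_q(s')$, then $C(\mu,\nu)\le r_q$.

The sets $H_{-1}(s)=H_0(s)=\{\delta_{F(s)}\}$ have these properties.

Suppose that $H_{q-1}$ and $H_q$ are given, where $0\le q<Q$. Let $H_{q+1}(s)$ consist of those $\nu\in\mathcal M$ for which

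$$C(\nu,\mu)\le r_{q+1}\quad\text{whenever }\mu\in H_q(s')\text{ and }s'\sim sw\text{ for some word }w\text{ over }B_{q+1}.$$

Property (a) is immediate. Property (c) follows by taking $w$ empty and using the symmetry of $c$.

To prove (b), fix $s$. For an infinite sequence $\zeta\in B_{q+1}^{\mathbb N}$, let $\zeta|p$ be its initial segment of length $p$. Put

$$\mathcal T(\zeta)=\bigcup\{H_q(s'):s'\sim s(\zeta|p)\text{ for some }p\ge0\}.$$

We check the hypothesis of Lemma 3.2 with $r=r_q$. Take finitely many members of $\mathcal T(\zeta)$, and let $m$ exceed all the corresponding values of $p$. By (b) for $q-1$, there are a word $v$ over $B_{q-1}$ and a measure $\mu'\in H_{q-1}(s(\zeta|m)v)$.

Let $\mu\in H_q(s')$ be one of the chosen members, with $s'\sim s(\zeta|p)$. Consider the word

$$s''=s'\,\gamma_q(\zeta_{p+1})\cdots\gamma_q(\zeta_m)\,v.$$

All the appended letters belong to $B_q$, so $\mu\in H_q(s'')$ by (a). Since $\zeta_i\in B_{q+1}$, we have $\gamma_q(\zeta_i)\sim\zeta_i$. Hence $s''\sim s(\zeta|m)v$, and (c) gives $C(\mu',\mu)\le r_q$.

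By Lemma 3.2, the sets

$$Y_\nu=\{\zeta:C(\nu,\mu)\le r_{q+1}\text{ for all }\mu\in\mathcal T(\zeta)\},\qquad\nu\in\mathcal M,$$

cover the compact space $B_{q+1}^{\mathbb N}$. Each is closed, since a violation depends on only finitely many letters of $\zeta$. There are countably many of them. By Baire's theorem, some $Y_\nu$ contains all sequences beginning with a certain word $w$. Then $\nu\in H_{q+1}(sw)$, which proves (b).

*Step 3: a discrete homotopy.* By (b) there are a word $s$ and a measure $\mu^*\in H_Q(s)$. By (a) we may lengthen $s$. So for every sufficiently large $n$ we can take $s$ of length $n-1$.

There is a single word $w$ with

$$H_q(s\,a\,\gamma_q(w))\ne\emptyset\quad\text{for all }a\in G,\ 0\le q\le Q. \tag{8}$$

To obtain it, treat the pairs $(a,q)$ one at a time, appending to $w$ the word over $B_q$ supplied by (b). This word is fixed by $\gamma_q$. Later extensions preserve the instances of (8) already obtained, by (a), because $\gamma_q$ takes values in $B_q$.

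Choose $\mu_{q,a}$ in the set (8). We can take $\mu_{Q,a}=\mu^*$ for all $a$, and necessarily $\mu_{0,a}=\delta_{F(sa)}$. Let $z_{q,a}$ be an atom of $\mu_{q,a}$, with $z_{Q,a}$ independent of $a$.

If $a\sim b$, then (c) gives $C(\mu_{q-1,a},\mu_{q,b})<\kappa$. By (2), these measures have atoms within $\varepsilon$ of each other. Their supports have diameter at most $4\varepsilon$, so

$$d(z_{q-1,a},z_{q,b})\le9\varepsilon\qquad(a\sim b,\ 1\le q\le Q). \tag{9}$$

*Step 4: a continuous homotopy.* Take a continuous partition of unity $(\lambda_a)_{a\in G}$ on $M$ such that $\lambda_a(m)>0$ only if $m$ is within $\delta/2$ of $a$. Put

$$g_q(m)=\sum_a\lambda_a(m)\,Rz_{q,a}.$$

Fix $m$, and fix $a$ with $\lambda_a(m)>0$. The indices $b$ with $\lambda_b(m)>0$ are pairwise adjacent. By (7) and (9), all the corresponding points $Rz_{q-1,b}$ and $Rz_{q,b}$ lie in the open ball of radius $\varepsilon_0$ about $Rz_{q,a}$. This ball is convex and contained in $U$. Thus $g_{q-1}$ and $g_q$ are linearly homotopic in $U$. The map $g_Q$ is constant.

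By the choice of $\delta$ and by (7), $g_0$ is linearly homotopic in $U$ to $m\mapsto RF(s,m,o,\dots)$. For the same reason, consecutive maps in the chain

$$m\mapsto RF(\gamma_q(s),m,o,\dots),\qquad q=Q,\dots,0,$$

are linearly homotopic in $U$. The last of them is $R\circ F\circ j_n$. Composing with the retraction $U\to N$ completes the proof. ∎

**COROLLARY 3.1.** *Let $N$ be separable and tubular, and let $M$ be compact and connected. Suppose that $F:c_0(M)\to N$ is uniformly continuous and that $F\circ j_n$ is not null-homotopic for infinitely many $n$. Let $E$ be $N$, or any separable metric space of which $N$ is a uniformly continuous retract. Then:*

1. *For every loss on $E$, there are discrete distributions of arbitrarily small support diameter that have no 1-centre.*
2. *For every loss and every $k$, some discrete distribution with $W_k(P)<\infty$ has no k-centre.*
3. *No uniformly equivalent metric on $E$ satisfies **B**.*

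*Proof.* Theorem 3.1 shows that **L** fails, and Lemma 3.1 gives the second assertion.

Suppose that a uniformly equivalent metric $\rho$ satisfied **B**. Then $\rho(\cdot,y)$ would be sequentially lower semicontinuous for the auxiliary topology. For $c=\rho$ and $P$ with $\rho$-bounded support, a minimizing sequence for $k=1$ is bounded. By Fatou's lemma, a subsequential limit in that topology would be a 1-centre. So **L** would hold. ∎

### 3.3. Examples and Classification

Corollary 3.1 applies to each of the following spaces.

**EXAMPLE 3.1.** Let $M\subset\mathbb R^l$ be a compact connected neighbourhood retract that is not contractible, with $o=0$. Applying a neighbourhood retraction in each coordinate shows that $N=c_0(M)$ is tubular in $c_0(\mathbb R^l)$. Let $F$ be the identity. The $n$th coordinate of $j_n$ is the identity of $M$, so $j_n$ is not null-homotopic.

**EXAMPLE 3.2.** Let $Y\subset\mathbb R^l$ be a closed connected smooth manifold with $\pi_{m+1}(Y)\ne0$ for some $m\ge1$. Spheres of dimension at least two, $SO(3)$ and complex projective spaces are examples. Let $N=C(S^1,Y)$ be the space of closed curves with the uniform metric. It is tubular by pointwise retraction.

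Choose a based map $\omega:S^m\to\Omega Y$ representing a nonzero element of $\pi_m(\Omega Y)=\pi_{m+1}(Y)$. For $x\in c_0(S^m)$, let $F(x)$ traverse the loop $\omega(x_n)$ during the time interval $[1/(n+1),1/n]$, for every $n$. This curve is continuous because $x_n\to o$. The map $F$ is uniformly continuous, and each $F\circ j_n$ is homotopic to $\omega$. The evaluation fibration $N\to Y$ has a section, so $\pi_m(\Omega Y)\to\pi_m(N)$ is injective. Hence no $F\circ j_n$ is null-homotopic.

**EXAMPLE 3.3.** Let $N$ be the group of unitary operators $u$ on complex $\ell_2$ such that $u-I$ is compact, with the operator norm. Polar decomposition shows that $N-I$ is tubular in the space of compact operators. Let $F:c_0(S^1)\to N$ send $x$ to $\operatorname{diag}(x_n)$, with $o=1$. The inclusion $\bigcup_nU(n)\subset N$ is a weak homotopy equivalence [14]. So each $F\circ j_n$ generates $\pi_1(N)=\mathbb Z$.

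For sequence spaces over manifolds, the obstruction is exact.

**THEOREM 3.2.** *Let $M$ be a compact connected smooth manifold of positive dimension, with or without boundary, and let $o$ be an interior point. The following are equivalent:*

1. *$M$ is contractible.*
2. *$c_0(M)$ has a uniformly equivalent well-posed metric.*
3. *For some loss on $c_0(M)$ and some $k$, every discrete distribution has a k-centre.*

*Proof.* To get 3 from 2, take $k=1$ and $\phi(t)=t/(1+t)$. Example 3.1 shows that 3 implies 1.

Assume 1, and put $A=M^3$. This is a contractible manifold of dimension at least three, so $\partial A$ is nonempty and connected, by Lefschetz duality. Write

$$\partial(A\times A)=(\partial A\times A)\cup(A\times\partial A).$$

By van Kampen's theorem, the fundamental group of this space is the pushout of the two projections of $\pi_1(\partial A)\times\pi_1(\partial A)$. That pushout is trivial.

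A compact contractible smooth manifold of dimension at least six with simply connected boundary is a disc [13, §9, Proposition A]. After rounding corners, this applies to $M^6=A\times A$. Hence $M^6$ is homeomorphic to a cube $[-1,1]^m$, and we can send the interior point $(o,\dots,o)$ to $0$. Grouping coordinates gives uniform homeomorphisms

$$c_0(M)\cong c_0(M^6)\cong c_0([-1,1]^m)\cong c_0([-1,1]).$$

The last space is the unit ball of $c_0$, and Proposition 2.1 gives 2. ∎

*Remark 3.1.* We have not characterized all Polish metric spaces that admit a uniformly equivalent well-posed metric. In particular, we do not know whether $C[0,1]$ admits one.

## 4. EMPIRICAL K-CENTRES

### 4.1. The Consistency Problem

Let $P_n$ be the empirical measure of the first $n$ terms of an independent sample from $P$. The k-centres of $P_n$ are called *consistent* if, almost surely, every sequence of them is relatively compact in the Hausdorff metric and has only k-centres of $P$ as cluster points.

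Consistency was proved by Pollard [15] in Euclidean spaces, by Cuesta and Matrán [3] in uniformly convex spaces, and by Lember [11] under **B** and his additional conditions. For Fréchet means, Schötz [17] treats spaces with compact balls. Jaffe [9] treats spaces with an axiomatic weak convergence, a class that includes Hadamard and Wasserstein spaces. Existence, and its failure, for a given norm or distance are studied in [7, 8, 19, 20].

All these results concern a prescribed metric. Corollary 3.1 excludes every uniformly equivalent metric at once, and we know of no earlier result of that kind. It also shows that the spaces of Examples 3.1–3.3 cannot be brought under the hypotheses of [9] by such a change, since those hypotheses imply the existence of means.

Two other lines of work are related. Eckmann [4] and Chichilnisky and Heal [2] found homotopy obstructions to *continuous* symmetric averaging rules. We assume neither continuity nor uniqueness of centres, and centres always exist on the compact space $M$ itself. Our obstruction appears only with infinitely many coordinates.

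Braga, Lancien, Petitjean and Procházka [1] and Sari [16] study nonlinear embeddings into separable dual spaces, where **B** holds. They bound the distortion of such embeddings of $c_0$ from below, and Sari shows that a coarse Lipschitz embedding exists. An embedding makes new points available as centres, whereas our question keeps the centres in the original space.

### 4.2. Main Consistency Results

**THEOREM 4.1.**

1. *Let $\rho$ be one of the metrics provided by Theorem 2.1, Proposition 2.1 or Theorem 3.2. Under the standard assumptions, theoretical and empirical k-centres exist, and the empirical k-centres are consistent.*
2. *Let $E$ be as in Corollary 3.1. For every loss and every $k$ there is a discrete $P$ with the following property. Almost surely, no sequence of sets with $|A_n|\le k$ and $W(A_n,P_n)-W_k(P_n)\to0$ has a subsequence converging in the Hausdorff metric.*

*Proof.* In case 1, existence follows from well-posedness. An empirical measure with fewer than $k$ atoms has its support as a k-centre. By [11, Lemma 3.1], almost surely every sequence of empirical k-centres is minimizing for $P$. Well-posedness now gives consistency.

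In case 2, take a discrete $P$ with $W_k(P)<\infty$ and no k-centre. Almost surely $P_n(\{y\})\to P(\{y\})$ at every atom $y$. The strong law of large numbers, applied to each member of a fixed minimizing sequence, also gives $\limsup_nW_k(P_n)\le W_k(P)$ almost surely. On this event, suppose that $A_{n_j}\to A$. Then $|A|\le k$, and by Fatou's lemma

$$W(A,P)\le\liminf_jW(A_{n_j},P_{n_j})\le W_k(P).$$

So $A$ would be a k-centre of $P$, a contradiction. ∎
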